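\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ang}{\sphericalangle}

\begin{document}

\title{Separation by a Running Mean: A Short Proof of the Separation Theorem of Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered Federated Learning (CFL) splits a client population according to the cosine similarities of the clients' gradients. Its guarantee is the Separation Theorem of Sattler, M\"uller and Samek. The original proof solves two extremal problems, analyzes circular arrangements in the plane, and passes to higher dimensions by a projection step which contains a gap. We prove the theorem, with the same constants and in every dimension, from the triangle inequality for angles and one short induction, which follows a running mean of the gradient directions. Like the original proof, we take stationarity with respect to the true risks. At stationary points of the empirical objective we show that the original bound can fail, and that changing one line of our proof gives the correct replacement.
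\end{abstract}

\section{Introduction}
\label{sec:intro}
In Federated Learning \cite{mcmahan}, $m$ clients train a common model $\theta\in\mathbb{R}^d$ while their datasets $D_1,..,D_m$ stay private. Suppose that $D_i$ is drawn from $\varphi_{I(i)}$, one of $k\geq2$ distributions $\varphi_1,..,\varphi_k$, each of which is used by at least one client. A common model may then suit none of the clients. Clustered Federated Learning, due to Sattler, M\"uller and Samek \cite{cfl}, therefore trains up to a stationary point $\theta^*$ and then separates clients whose gradients point in different directions.

Let $R_l$ be the true risk under $\varphi_l$, let $r_i$ be the empirical risk on $D_i$, and write
\begin{align}
v_l:=\nabla R_l(\theta^*),\qquad g_i:=\nabla r_i(\theta^*).
\end{align}
Client $i$ has weight $p_i=|D_i|/\sum_j|D_j|>0$, and distribution $l$ has weight $a_l=\sum_{I(i)=l}p_i>0$. The analysis in \cite{cfl} rests on two conditions.

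\begin{assumption}
\label{ass:stat}
\textbf{(``Stationarity''):} The point $\theta^*$ is stationary for the objective $\sum_l a_lR_l$, that is,
\begin{align}
\label{eq:stat}
a_1v_1+\dots+a_kv_k=0.
\end{align}
\end{assumption}

\begin{assumption}
\label{ass:noise}
\textbf{(``Approximation''):} Every client satisfies $\|g_i-v_{I(i)}\|<\|v_{I(i)}\|$. In particular all $v_l$ and $g_i$ are nonzero, and
\begin{align}
\gamma_i:=\|g_i-v_{I(i)}\|\,/\,\|v_{I(i)}\|\in[0,1).
\end{align}
\end{assumption}

The difficult part of the Separation Theorem is to deduce from \eqref{eq:stat} that the $v_l$ fall into two groups which are an angle of at least $\pi/(k-1)$ apart. Our idea is the following. Let $\delta$ be the angle achieved by the best split. Then the $v_l$ can be listed so that each one after the first is within $\delta$ of an earlier one. Their running mean on the sphere moves by at most $\delta/2$ per step and ends within $(k-1)\delta/2$ of all of them. By \eqref{eq:stat}, no direction makes an acute angle with every $v_l$. Hence $(k-1)\delta\geq\pi$.

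Section \ref{sec:theory} states the theorem and its counterpart for the empirical objective. Section \ref{sec:related} compares the argument with earlier work. Section \ref{sec:statement} settles, by two examples, two points which the wording in \cite{cfl} leaves open. The whole proof is in section \ref{sec:proof} of the Supplement.

\section{Cosine Similarity based Separation}
\label{sec:theory}
For nonzero $x,y\in\mathbb{R}^d$ let $\ang(x,y)\in[0,\pi]$ be the angle between them. The cosine similarity of two clients is $\alpha_{i,j}:=\cos\ang(g_i,g_j)$. We use the following notions from \cite{cfl}.

\begin{definition}
A \emph{bi-partitioning} divides the clients into two nonempty sets $c_1,c_2$. It is \emph{correct} if no distribution has clients on both sides. We set
\begin{align}
\label{eq:cross}
\alpha_{cross}^{max}&:=\min_{c_1,c_2}\ \max_{i\in c_1,j\in c_2}\alpha_{i,j},\\
\alpha_{intra}^{min}&:=\min_{I(i)=I(j)}\alpha_{i,j},
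\end{align}
where \eqref{eq:cross} ranges over all bi-partitionings. Those which attain the minimum are \emph{optimal}.
\end{definition}

It helps to look first at small cases without noise. For $k=2$, equation \eqref{eq:stat} makes $v_1$ and $v_2$ opposite. For $k=3$, no $v_l$ can make an acute angle with both of the others, since its inner product with the left side of \eqref{eq:stat} would be positive. So at most one of the three angles is acute, and some $v_l$ is at least $\pi/2$ away from the other two. For general $k$ we will take the inner product with the running mean instead.

To state the general result, put
\begin{align}
H_{i,j}:=-\gamma_i\gamma_j+\sqrt{1-\gamma_i^2}\sqrt{1-\gamma_j^2}
\end{align}
and, for $\omega\in[0,\pi]$,
\begin{align}
B_\omega(H):=\begin{cases}
H\cos\omega+\sqrt{1-H^2}\sin\omega&\text{if }H\geq\cos\omega,\\
1&\text{otherwise.}
\end{cases}
\end{align}

\begin{theorem}[Separation Theorem \cite{cfl}]
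\label{theo:sep}
Let Assumptions \ref{ass:stat} and \ref{ass:noise} hold and let $\omega=\pi/(k-1)$. Then there is a correct bi-partitioning $c_1,c_2$ with
\begin{align}
\label{eq:res1}
\alpha_{i,j}\leq B_\omega(H_{i,j})\quad\text{for all }i\in c_1,\ j\in c_2.
\end{align}
Moreover,
\begin{align}
\label{eq:res2}
\alpha_{i,j}\geq H_{i,j}\quad\text{whenever }I(i)=I(j).
\end{align}
In particular,
\begin{align}
\label{eq:res3}
\begin{split}
\alpha_{cross}^{max}&\leq\max_{i\in c_1,j\in c_2}B_\omega(H_{i,j}),\\
\alpha_{intra}^{min}&\geq\min_{I(i)=I(j)}H_{i,j}.
\end{split}
\end{align}
\end{theorem}

We prove Theorem \ref{theo:sep} in the Supplement.

\begin{remark}
\label{rem:reading}
In \cite{cfl} the indices of $H_{i,j}$ in the upper bound are left free. Also, the Federated Learning objective is introduced there in a setting where true and empirical risks coincide. On both points we follow the proof in \cite{cfl}, which starts from \eqref{eq:stat} and bounds each cross pair of the bi-partitioning it constructs. Section \ref{sec:statement} shows that the statement becomes false if the indices are restricted to the cross pairs of an optimal bi-partitioning, or if the empirical objective is used.
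\end{remark}

The same argument also covers the empirical objective, with a smaller angle. Let $\gamma_{max}:=\max_i\gamma_i$ and $\beta:=\arcsin\gamma_{max}$.

\begin{theorem}[Empirical Stationarity]
\label{theo:emp}
Let Assumption \ref{ass:noise} hold and let $\sum_ip_ig_i=0$. Then the conclusions of Theorem \ref{theo:sep} hold with $\omega=(\pi-2\beta)/(k-1)$.
\end{theorem}

As in \cite{cfl}, these bounds certify the optimal bi-partitioning, which is the one that CFL computes.

\begin{corollary}
Every optimal bi-partitioning is correct if $\gamma_{max}<\sin\frac{\pi}{4k-4}$ in the setting of Theorem \ref{theo:sep}, or if $\gamma_{max}<\sin\frac{\pi}{4k-2}$ in the setting of Theorem \ref{theo:emp}.
\end{corollary}
\begin{proof}
In both cases the condition says $4\beta<\omega$. Since $H_{i,j}\geq\cos2\beta$ and $B_\omega$ is non-increasing,
\begin{align}
\alpha_{cross}^{max}\leq\cos(\omega-2\beta)<\cos2\beta\leq\alpha_{intra}^{min}.
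\end{align}
So no cross pair of an optimal bi-partitioning shares a distribution.
\end{proof}

\section{Related Work}
\label{sec:related}
The only earlier proof of Theorem \ref{theo:sep} known to us is that of Sattler et al.\ \cite{cfl}, and we refer to its arXiv version. We keep their plan of splitting the true gradients and then allowing an angle $\arcsin\gamma_i$ of noise per client. They carry it out in three lemmas. The first two identify worst-case positions of the noise vectors, and here they reduce to the triangle inequality. The third gives the angle $\pi/(k-1)$. It is proved in the plane by sorting the vectors around the circle and cutting at the two largest gaps. For $d>2$ the vectors are projected onto the plane spanned by the closest cross pair of the best split, and it is asserted that the angles between the remaining vectors do not decrease.

That assertion does not hold in general. The vectors
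\begin{align}
(-5,0,0),\quad(1,2,0),\quad(2,-1,1),\quad(2,-1,-1)
\end{align}
sum to zero. Their best split isolates the first one, and its closest cross pair consists of the first two. The projection thus deletes the third coordinate, and the last two vectors become equal. Our proof has no planar case and no projection, so it also closes this gap.

Later guarantees for clustering in Federated Learning, such as those of Ghosh et al.\ \cite{ghosh} and Kim et al.\ \cite{kim}, concern other algorithms. Zuziak et al.\ \cite{zuziak} bound cosine distances between noisy updates. They take the separation of the true directions as given and do not derive it from stationarity.

The closest classical result is the hemisphere lemma behind Fenchel's theorem \cite{fenchel}\cite{horn}: a closed curve of length less than $2\pi$ on the unit sphere lies in an open hemisphere. It could also be used to repair the third lemma. If no good split existed, the directions of the $v_l$ would have a spanning tree of length less than $\pi$, and a walk around this tree would be such a curve. One could alternatively apply Crofton's formula to the tree. Our proof shares with these routes the obstruction that the $v_l$ lie in no open hemisphere, but it needs neither a tree nor a theorem about curves.

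Finally, the ingredients of our induction are familiar from algorithms. Growing a set by a nearby outside point is the step of Prim \cite{prim}. Moving the center of an enclosing ball toward a new point is used by Ritter \cite{ritter} and, with step size $1/(n+1)$, by B\u{a}doiu and Clarkson \cite{badoiu}. The running mean along geodesics is the inductive mean of Sturm \cite{sturm}. Our contribution is the observation that this construction proves the Separation Theorem.

\section{Considerations on the Statement}
\label{sec:statement}
This section justifies Remark \ref{rem:reading} and is not used in the proofs. We specify examples by their gradients, since any choice of $v_l$ and $g_i$ comes from a learning problem. Take the constant model $f_\theta=\theta$ with loss $\frac12\|\theta-y\|^2$, and give client $i$ the single label $-g_i$. Let $\varphi_l$ be uniform on the list of all labels $-g_i$ and $g_i-2v_l$ with $I(i)=l$. Then $p_i=1/m$, and the gradients at $\theta^*=0$ are $v_l$ and $g_i$. The true and the empirical objective each have exactly one stationary point.

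Below, $e(t):=(\cos t,\sin t)$. Note that for $k=2$ the bound in Theorem \ref{theo:sep} is $B_\pi(H)=-H$.

\subsection{The Range of the Indices}
Let $I=(1,1,2)$, $v_1=(1,0)$ and $v_2=(-2,0)$, so that \eqref{eq:stat} holds. With $s=\cos80^\circ$, let
\begin{align}
g_1=v_1,\quad g_2=s\,e(80^\circ),\quad g_3=2s\,e(100^\circ).
\end{align}
Then $\gamma_1=0$ and $\gamma_2=\gamma_3=\sin80^\circ$. The only optimal bi-partitioning is $\{1\},\{2,3\}$, and $\alpha_{cross}^{max}=s>0$. Both of its cross pairs have $-H_{i,j}=-s<0$. The maximum in \eqref{eq:res3} therefore cannot be taken over the cross pairs of an optimal bi-partitioning. For the correct bi-partitioning $\{1,2\},\{3\}$, the bound \eqref{eq:res1} holds with equality.

\subsection{True and Empirical Stationarity}
Let $I=(1,1,2,2)$ and
\begin{align*}
v_1&=(12,1),& g_1&=(8,4),& g_2&=(12,-4),\\
v_2&=(-12,1),& g_3&=(-8,4),& g_4&=(-12,-4).
\end{align*}
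The $g_i$ sum to zero, so $\theta^*$ is stationary for the empirical objective. All $\gamma_i^2$ equal $5/29$, so all $H_{i,j}$ equal $19/29$. Every bi-partitioning separates one of the pairs $(1,2)$, $(1,3)$, $(3,4)$, whose similarities are $1/\sqrt2$, $-3/5$, $1/\sqrt2$. Hence
\begin{align}
\alpha_{cross}^{max}\geq-\tfrac35>-\tfrac{19}{29}=B_\pi(H_{i,j})\quad\text{for all }i,j,
\end{align}
and the bound with $\omega=\pi/(k-1)$ fails.

Our proof of Theorem \ref{theo:emp} works for arbitrary positive weights $p_i$, and in that generality its angle $\omega$ is best possible. Let $0<\beta<\pi/(2k)$, which is the range where $\omega>2\beta>0$, and take $\omega'$ slightly larger than $\omega$. Let $v_l=e(l\omega')$, and give distribution $l$ two clients with gradients $\cos(\beta)\,e(l\omega'\pm\beta)$. Then all $\gamma_i$ equal $\sin\beta$. The directions of the $g_i$ span an arc of length $(k-1)\omega'+2\beta>\pi$, and all gaps between circular neighbors are less than $\pi$. So the origin is interior to the convex hull of the $g_i$, and $\sum_ip_ig_i=0$ for suitable positive weights. Every correct bi-partitioning separates two consecutive distributions, and hence two clients at angle $\omega'-2\beta$. Thus \eqref{eq:res1} fails for every angle larger than $\omega'$.

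\section{Conclusion}
The Separation Theorem follows from one fact: $k$ directions which admit no split wider than $\delta$ lie within $(k-1)\delta/2$ of a common direction. Stationarity enters only through a single inner product with that direction. For this reason the same proof treats the true and the empirical objective.

\section{Supplement}
\subsection{Proof of the Separation Theorem}
\label{sec:proof}
We may assume $d\geq2$, by appending a zero coordinate if necessary. Our only tool is the triangle inequality on the sphere,
\begin{align}
\ang(x,z)\leq\ang(x,y)+\ang(y,z)\quad\text{for }x,y,z\neq0.
\end{align}
There are two steps:
\begin{itemize}
\item Lemma \ref{lemma:mean} finds a direction close to all true gradients.
\item Stationarity then forces a wide split, and the triangle inequality carries it over to the clients.
\end{itemize}

\begin{lemma}[Running Mean]
\label{lemma:mean}
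For nonzero $v_1,..,v_k\in\mathbb{R}^d$ let
\begin{align}
\label{eq:delta}
\delta:=\max_{\emptyset\neq S\subsetneq\{1,..,k\}}\ \min_{l\in S,\,l'\notin S}\ang(v_l,v_{l'}).
\end{align}
Then some $z\neq0$ satisfies $\ang(z,v_l)\leq(k-1)\delta/2$ for all $l$.
\end{lemma}

\begin{proof}
We show for $n=1,..,k$ that some $z\neq0$ is within angle $(n-1)\delta/2$ of $n$ of the vectors. For $n=1$ take $z=v_1$.

Suppose that $z$ and $n<k$ such vectors are given. By \eqref{eq:delta}, some further vector $v_{l'}$ is within $\delta$ of one of them, and hence within $(n+1)\delta/2$ of $z$. In a plane containing $z$ and $v_{l'}$, divide the angle between these two into $n+1$ equal parts, each at most $\delta/2$, and turn $z$ toward $v_{l'}$ by one part. Now $v_{l'}$ is $n$ parts away, and the angles to the $n$ earlier vectors have grown by at most $\delta/2$. So all $n+1$ vectors are within $n\delta/2$ of the new $z$.
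\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sep}]
Take $\delta$ and $z$ from Lemma \ref{lemma:mean}. By \eqref{eq:stat} we have $\langle z,v_l\rangle\leq0$ for some $l$, so
\begin{align}
\label{eq:key}
\pi/2\leq\ang(z,v_l)\leq(k-1)\delta/2,
\end{align}
that is, $\delta\geq\omega$. Let $S$ attain the maximum in \eqref{eq:delta}. Then $c_1=\{i\,|\,I(i)\in S\}$ and $c_2=\{i\,|\,I(i)\notin S\}$ form a correct bi-partitioning.

Let $\beta_i:=\arcsin\gamma_i\in[0,\pi/2)$ and $v=v_{I(i)}$. The angle $\ang(g_i,v)$ is acute, because $\langle g_i,v\rangle\geq(1-\gamma_i)\|v\|^2>0$. The distance from $v$ to the line $\mathbb{R}g_i$ equals $\|v\|\sin\ang(g_i,v)$ and is at most $\|v-g_i\|=\gamma_i\|v\|$. Hence
\begin{align}
\label{eq:noise}
\ang(g_i,v_{I(i)})\leq\beta_i,
\end{align}
and the triangle inequality gives
\begin{align}
\ang(g_i,g_j)&\geq\omega-\beta_i-\beta_j&&\text{if }i\in c_1,\ j\in c_2,\\
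\ang(g_i,g_j)&\leq\beta_i+\beta_j&&\text{if }I(i)=I(j).
\end{align}
Taking cosines yields \eqref{eq:res1} and \eqref{eq:res2}, since by the addition formula
\begin{align}
H_{i,j}&=\cos(\beta_i+\beta_j),\\
B_\omega(H_{i,j})&=\cos\big(\max(0,\omega-\beta_i-\beta_j)\big).
\end{align}
The bounds \eqref{eq:res3} follow by taking the maximum and the minimum over the respective pairs.
\end{proof}

\subsection{Proof for the Empirical Objective}
\begin{proof}[Proof of Theorem \ref{theo:emp}]
Stationarity was used above only in \eqref{eq:key}. If instead $\sum_ip_ig_i=0$, then $\langle z,g_i\rangle\leq0$ for some $i$. Lemma \ref{lemma:mean} and \eqref{eq:noise} give
\begin{align}
\pi/2\leq\ang(z,g_i)\leq(k-1)\delta/2+\beta.
\end{align}
Thus $\delta\geq(\pi-2\beta)/(k-1)=\omega$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
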